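# RETRACE: Optimal Exponents for Localizing Parametric Wear under Unrecorded Brownian Operating Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Root cause analysis must separate a fault from a change in operating conditions. The usual remedy records the conditions and compares readings taken at the same operating point. We prove that, when the conditions diffuse, recording them does not improve the minimax error exponent. In our model, $q$ conditions follow a Brownian motion up to an absolutely continuous change of law. They act on $n>q$ sensors through an unknown bi-Lipschitz response of Hölder smoothness $\beta>1$. The sensors are read $N$ times over a fixed horizon, with i.i.d. sub-Gaussian noise of unknown law. The fault is additive, lies in a known finite-dimensional family of gradual profiles, and is visible, meaning that no fault in the family stays tangent to the response surface. Our estimator, RETRACE, knows $q$ and $\beta$ but never sees the conditions. Its error is at most $N^{-\alpha+\epsilon}$ for any $\epsilon>0$, where $\alpha$ is explicit in every dimension and equals $(\beta-1)/(2\beta+2)$ for all $q\ge6$. No method has a larger exponent, even if it observes the whole condition path exactly. If the unrecorded conditions are instead independent over time, with time-varying densities, a fault of size $(\log N)^{-\beta}$ can be undetectable.

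## 1 Introduction

The sensors of a machine respond both to its health and to the demand placed on it. A worn turbine shifts a few temperatures slightly, while a change of altitude shifts all of them by much more. CULPRIT (Anonymous, 2027) removes the second effect by matching fault samples to healthy samples on recorded condition channels, and then ranks components from the residuals. Its ablation shows that the adjustment nearly doubles accuracy on a turbofan benchmark. Yet three of its six benchmarks record no conditions, and there the method makes no adjustment. How much is lost when the conditions are not recorded?

Earlier work suggests that the loss is severe. One could match on the sensors themselves (Mishra et al., 2026), but the CULPRIT paper objects that the fault also moves those sensors. One could learn the surface on which healthy readings lie, but learning a surface from independent noisy samples has a logarithmic minimax rate (Genovese et al., 2012). Finally, there may be nothing to match, since a Brownian path in four or more dimensions never visits a point twice (Dvoretzky et al., 1950).

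We show that, for diffusing conditions, the order of the samples replaces the missing channels. Three observations drive the result. First, stationary noise acts linearly and invertibly on local moments, so weights that balance noisy moments also balance the clean ones. Second, subtracting a candidate fault before matching turns the fault's effect on the matches into an estimating equation. Third, a short Brownian loop is almost as likely to be run backwards as forwards, whereas wear has a direction. The errors of an antisymmetric comparison therefore cancel while the fault accumulates.

Our contributions, under the assumptions of Section 2, are as follows:

- We construct an estimator that reads only the sensors and recovers a visible parametric fault at the exponent of Table 1, for every $q<n$ and $\beta>1$ (Theorem 3.1). It yields a root-cause ranking guarantee (Corollary 3.2).
- We prove that this exponent is optimal even when the conditions are recorded (Theorem 4.1).
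- We show that neither visibility nor continuity of the conditions in time can simply be dropped (Propositions 4.2 and 4.3).

## 2 Localization under Unrecorded Conditions

**Case.** A case consists of readings at the times $t=1/N,2/N,\dots,1$,

$$x_t=h(u_t)+G(t)\theta+\nu_t\in\mathbb R^n. \tag{1}$$

The condition $u_t\in\mathbb R^q$, with $q<n$, is unobserved. The healthy response $h$ and the fault $\theta\in\mathbb R^d$, with $|\theta|\le L$, are unknown. The *profile* $G(t)\in\mathbb R^{n\times d}$ is known. It is continuous, vanishes up to the onset $t_0\in(0,1)$, and is $C^2$ on $[t_0,1]$.

**Root causes.** In CULPRIT's linear system model, components influence one another through a matrix $B$ and reach the shared sensors through a matrix $W$. Suppose the components wear at constant rates $\vartheta\in\mathbb R^m$, so that the root cause set is $S^\star=\operatorname{supp}\vartheta$. This is (1) with the *ramp* $G(t)=(t-t_0)_+I_n$ and $\theta=W(I-B)^{-1}\vartheta$. Other choices of $G$ cover, for example, polynomial wear of any fixed degree.

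**Assumption 2.1 (Diffusive conditions).** The law of the path $u$ does not depend on $N$. It is absolutely continuous with respect to the law of a standard Brownian motion with some initial distribution.

By Girsanov's theorem this allows a smooth flight plan, mean reversion, or any bounded drift. None of these needs to be known.

**Assumption 2.2 (Smooth response).** Let $\beta>1$ and $p=\lceil\beta\rceil-1$. The derivatives of $h$ of orders $1,\dots,p$ are bounded by $L$, and those of order $p$ are $(\beta-p)$-Hölder with constant $L$. Moreover $|h(u)-h(u')|\ge|u-u'|/L$.

**Assumption 2.3 (Noise).** The $\nu_t$ are i.i.d., centred and independent of $u$, with $\mathbb E\exp(|\nu_t|^2/L^2)\le2$.

**Definition 2.4 (Visibility).** Let $\Pi(u)$ be the orthogonal projector onto the complement of the range of $Dh(u)$. The visibility of a case is

$$\kappa=\lambda_{\min}\Big(\int_{t_0}^1G'(t)^\top\Pi(u_t)\,G'(t)\,dt\Big).$$

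For the ramp, $\kappa=0$ exactly when one fixed direction is tangent to the response surface at every condition of the fault window.

**The exponent.** Put $\alpha=(\beta-\beta_q)/(2\beta+2)$, with $\beta_q$ as in Table 1.

Table 1: **The exponent stops decreasing at six conditions.**

| $q$ | 1, 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| $\beta_q$ | $-1$ | $-1/2$ | $0$ | $2/3$ | $1$ |
| $\alpha$ at $\beta=2$ | $1/2$ | $5/12$ | $1/3$ | $2/9$ | $1/6$ |

## 3 RETRACE: From Near Returns to Root-Cause Rankings

RETRACE has a small tuning constant $\gamma>0$ and a large integer one $M$. Set

$$k=\lceil N^{\beta/(\beta+1)}\rceil,\qquad\delta=k/N,\qquad\ell=\sqrt\delta .$$

During $k$ samples the conditions move by about $\ell$. The noise averages to $k^{-1/2}\le\ell^\beta$, and $N^{-\alpha}\asymp\ell^{\beta-\beta_q}$.

Cut the fault window into *segments* $a=1,2,\dots$, each made of $M$ *blocks* of $k$ consecutive samples, and discard the remainder. Let $t_a$ be the first sample time of segment $a$. The three stages test a candidate $\theta'$, and within them $x_t$ stands for the corrected reading $x_t-G(t)\theta'$. Write $\langle\cdot\rangle_{aj}$ for the average over block $j$ of segment $a$, and $\langle\cdot\rangle_a$ for the average over the segment. Proofs are in Appendices B and C.

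### 3.1 Stage 1: Local Coordinates

Let $\hat T_a$ project onto the top $q$ principal directions of the block means $\langle x\rangle_{a1},\dots,\langle x\rangle_{aM}$, centred at $\langle x\rangle_a$. The vector $\hat T_ax_t$ acts as a noisy local condition channel.

### 3.2 Stage 2: Moment Balancing

For another segment $b$, let $w\in\mathbb R^M$ be the minimum-norm solution of

$$\sum_jw_j\langle P(\hat T_ax)\rangle_{aj}=\langle P(\hat T_ax)\rangle_b\quad\text{for all polynomials $P$ of degree at most $p$.} \tag{2}$$

The *balanced residual* is

$$X_{ab}=\langle x\rangle_b-\sum_jw_j\langle x\rangle_{aj}.$$

Set $X_{ab}=0$ if $\hat T_a$ is not unique or (2) has no solution. Equation (2) uses raw moments, so the noise law is never estimated.

### 3.3 Stage 3: Antisymmetric Comparison across Time Gaps

Let $\mathcal R$ contain the powers of two between $N^\gamma$ and $N^{-\gamma}\delta^{-2/\max(q-2,2)}$. For $R\in\mathcal R$, let $\mathcal P_R$ be the pairs of segments with $R\le b-a<2R$. Define

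$$\phi_{ab}=\min\Big\{1,\Big(2-\frac{|\langle x\rangle_b-\langle x\rangle_a|}{\ell\log^2N}\Big)_+\Big\},\qquad S_R(\theta')=\sum_{(a,b)\in\mathcal P_R}\phi_{ab}\,G'(t_a)^\top(X_{ab}-X_{ba}).$$

The weight $\phi_{ab}$ selects near returns of the corrected readings. Put

$$\mu_R=\delta^{-1}R^{1-q/2},\qquad\Gamma_R=\sum_{r=1}^Rr^{-q/2},\qquad\tau_R=N^\gamma\ell^\beta\sqrt{\mu_R\Gamma_R}.$$

A candidate is *accepted* if $|S_R(\theta')|\le\tau_R$ for every $R\in\mathcal R$. The estimate $\hat\theta$ is the lexicographically first accepted point of $N^{-1}\mathbb Z^d$ with norm at most $2L$, and zero if there is none.

**Theorem 3.1 (Recovery without condition channels).** *Fix $q<n$, $\beta>1$, $L$, $G$ and a law of $u$ satisfying Assumption 2.1. For every $\epsilon>0$ there are $\gamma$ and $M$ such that, for every $\kappa_0>0$,*

$$\sup\ \mathbb P\big(|\hat\theta-\theta|>N^{-\alpha+\epsilon},\ \kappa\ge\kappa_0\big)\longrightarrow0 .$$

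*The supremum runs over $|\theta|\le L$ and all responses and noise laws satisfying Assumptions 2.2 and 2.3.*

**Why several gaps?** Over a short gap, even a poor candidate leaves the matches intact. Over a long gap, more wear accumulates. Each gap narrows the candidates enough for the matches at the next gap to be valid. For $q\le5$ the longest gap gives the exponent. For $q\ge6$ long returns are too rare to improve it.

**Ranking.** CULPRIT's projection and structural separation form a linear map $\mathcal L\in\mathbb R^{m\times n}$. As in its Theorem 3.2, we hold this map fixed.

**Corollary 3.2 (Root causes first).** *In the setting of Theorem 3.1, take the ramp and put $\xi=\mathcal L\theta$. Suppose that*

$$\min_{c\in S^\star}|\xi_c|-\max_{c\notin S^\star}|\xi_c|>2\|\mathcal L\|N^{-\alpha+\epsilon}.$$

*Then the probability that $\kappa\ge\kappa_0$ and the scores $|(\mathcal L\hat\theta)_c|$ fail to rank $S^\star$ first tends to zero.*

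This holds because each score is within $\|\mathcal L\|\,|\hat\theta-\theta|$ of $|\xi_c|$. If $\mathcal L$ is a left inverse of $W(I-B)^{-1}$, the margin is the smallest magnitude of a nonzero wear rate.

## 4 Optimality and Necessity

### 4.1 Recording the Conditions Does Not Improve the Exponent

**Theorem 4.1 (Lower bound with condition channels).** *Let Assumption 2.1 hold and let the noise be nondegenerate Gaussian. Let $h_0$ satisfy Assumption 2.2 with constant $L/2$. For large $N$ there are priors on $h$, independent of $u$ and the noise, with two properties.*

1. *Every response in their support satisfies Assumption 2.2 and $\sup\|Dh-Dh_0\|\le C/\log N$.*
2. *Let $\mathbb P_\theta$ be the resulting joint law of the readings and the entire path $u$. For every $\epsilon>0$,*
$$\sup_{|\theta|\le N^{-\alpha-\epsilon}}\mathrm{TV}(\mathbb P_\theta,\mathbb P_0)\longrightarrow0 .$$

Let $E$ be the event that the visibility under $h_0$ exceeds $\kappa_0$. By property 1, $E$ implies $\kappa\ge\kappa_0$ for large $N$. Comparing $\theta=0$ with a fault of norm $N^{-\alpha-\epsilon}$ shows that every estimator $\tilde\theta$, even one that reads $u$, has

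$$\liminf_N\ \sup_{h,\theta}\ \mathbb P\big(|\tilde\theta-\theta|\ge\tfrac12N^{-\alpha-\epsilon},\ \kappa\ge\kappa_0\big)\ge\tfrac12\mathbb P(E).$$

Whenever $\mathbb P(E)>0$, the minimax exponent is therefore $\alpha$ both with and without condition channels.

The same bound limits localization. Draw $h$ from the prior and one root cause uniformly among $m$ components, with wear rate $N^{-\alpha-\epsilon}$. Then every method has Top-1 accuracy at most $1/m+o(1)$, even if it knows $u$, $W$ and $B$.

### 4.2 The Roles of Visibility and Continuity

**Proposition 4.2 (Visibility).** *Take the ramp under Assumptions 2.1 to 2.3.*

1. *If $h$ is real analytic and no nonzero vector is tangent to the response surface everywhere, then $\kappa>0$ almost surely.*
2. *Suppose $u$ is a Brownian motion and $h(y+sv')=h(y)+sv$ for all $y$ and $s$, with $0<|v|\le L$. Then no test based on the readings consistently distinguishes $\theta=0$ from $\theta=v$.*

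**Proposition 4.3 (Independent conditions).** *Take the ramp and $\mathcal N(0,\sigma^2I)$ noise, and let $L$ be large. Replace Assumption 2.1 by independent $u_t$ whose densities are uniformly bounded and may depend on $t$ and $N$. There are two models with a common response satisfying Assumption 2.2, one with $\theta=0$ and one with $|\theta|=(\log N)^{-\beta}$, whose readings have total variation distance tending to zero. The response converges in $C^1$ to one covered by Proposition 4.2(1).*

## 5 Conclusion

Under Assumptions 2.1 to 2.3, a visible parametric fault can be recovered from the sensors alone at the exponent available to a method that records the conditions exactly. Adjusting for the conditions remains essential, but the trajectory of the readings supplies the information needed to do it. RETRACE uses only the fault window, so it also needs no overlap with the healthy window.

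## A Related Work

**Recorded conditions.** CULPRIT's Proposition 3.1 bounds the error of matching (Abadie & Imbens, 2006) at fault samples that have healthy neighbours in recorded condition space. Chen et al. (2012) and Dong & Linton (2018) study semiparametric and additive regression on observed nonstationary covariates. Datta & Stein (2025) determine when roughness identifies a linear slope under spatial confounding. Friz & Shekhar (2012) show that roughness of a given driving path separates a rough integral from a drift. Theorem 3.1 differs from all of these in that the covariate is never observed.

**Unrecorded conditions.** Structural health monitoring removes unmeasured conditions by local PCA (Yan et al., 2005) or cointegration (Cross et al., 2011), without minimax guarantees. With independent samples and Gaussian errors, the rates for errors-in-variables regression and for manifold estimation are logarithmic (Fan & Truong, 1993; Genovese et al., 2012). Proposition 4.3 uses the oscillation device of such lower bounds. Feng (2020) combines matching and local PCA for latent confounders when the number of proxies diverges. Here both the number of sensors and the noise level are fixed.

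**Borrowed ideas.** Reading local geometry from short stretches of a latent diffusion is due to Singer & Coifman (2008). Talmon & Coifman (2013) observe that stationary noise acts linearly on local histograms, and Stage 2 uses a polynomial form of that observation. Minimum-norm balancing weights follow Zubizarreta (2015). Cancellation by time reversal is in the spirit of Lyons & Zheng (1988).

## B Proof of Theorem 3.1

### B.1 Conventions and Tools

It suffices to treat a Brownian motion with a fixed starting point, with bounds uniform in that point. Indeed, the density in Assumption 2.1 is one fixed integrable function of $u$. Events whose probabilities tend to zero uniformly therefore keep that property under the change of law.

Fix $0<\gamma<\min\{\epsilon/(q+2),\ (\beta-p)/(6q(\beta+1))\}$ and write $\Delta=R\delta$. For large $N$, the set $\mathcal R$ is nonempty and

$$\ell,\ \ell^{\beta-1}\le\ell^{\beta-p}\le N^{-3\gamma},\qquad1/R,\ \Delta\le N^{-\gamma}\quad(R\in\mathcal R). \tag{3}$$

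Let $\Lambda=N^{\gamma'}$. We write $A\lesssim A'$ for $A\le C\Lambda^{C_0}A'$, where the exponent $C_0$ depends only on $n,q,\beta$. Constants $c,C$ may also depend on $M,L,G,t_0$. The notation is used finitely often, so we can fix $\gamma'>0$ such that every such factor is eventually below $N^{\gamma/4}$. We then choose $M$ in Lemma B.1.

"With high probability" means with probability tending to one, uniformly over the models of the theorem. The norm $\|Q\|$ of a polynomial is the Euclidean norm of its coefficients. We use three standard facts.

- A nonzero polynomial $f$ of degree at most $p$ in a Gaussian vector of any dimension satisfies $\mathbb P(|f|\le s\|f\|_{L^2})\le Cp\,s^{1/p}$ (Carbery & Wright, 2001).
- Suppose a matrix $E$ has singular values $\sigma_q\ge s$ and $\sigma_{q+1}\le s/4$, and $\|E'-E\|\le s/4$. Then the projectors onto the top $q$ left singular vectors of $E$ and $E'$ differ by at most $C\|E'-E\|/s$ (Wedin, 1972).
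- Matrices of equal rank satisfy $\|E^+-E'^+\|\le C\|E^+\|\,\|E'^+\|\,\|E-E'\|$ (Wedin, 1973).

### B.2 The Condition Path

When segment $a$ is fixed, write $Y_t=(u_t-u_{t_a})/\ell$ and $\Pi_a=\Pi(u_{t_a})$.

**Lemma B.1 (Regular segments).** *For $M$ large enough, with high probability every segment $a$ satisfies:*

- *(R1) $|Y_t|\le\log N$ throughout the segment.*
- *(R2) $\max_j|\langle Q(Y)\rangle_{aj}|\ge\|Q\|/\Lambda$ for every polynomial $Q$ on $\mathbb R^q$ of degree at most $p$.*

*Proof.* By the reflection principle, (R1) fails on a given segment with probability at most $Ce^{-c\log^2N}$.

Fix $Q$ with $\|Q\|=1$ and a block $j\ge2$. Condition on the path up to the last sample of block $j-1$, and let $y$ be the value of $Y$ there. The block average is $f=k^{-1}\sum_{i=1}^kQ(y+U_{i/k})$, where $U$ is a standard Brownian motion.

The polynomial $z\mapsto\mathbb E[f\mid U_1=z]$ is a linear image of $Q(y+\cdot)$. This linear map multiplies the part of degree $r$ by $k^{-1}\sum_i(i/k)^r\ge1/(r+1)$ and adds terms of lower degree with bounded coefficients. Its inverse is therefore bounded uniformly in $k$, and

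$$\|f\|_{L^2}\ge c\|Q(y+\cdot)\|\ge c(1+|y|)^{-p}.$$

When $|y|\le\log N$, the Carbery–Wright inequality gives $\mathbb P(|f|\le2/\Lambda)\le\Lambda^{-1/(2p)}$ for large $N$. Iterating over blocks, the probability that (R1) holds and all block averages are at most $2/\Lambda$ in absolute value is at most $\Lambda^{-(M-1)/(2p)}$.

Let $d_0=\binom{q+p}{p}$. The unit sphere of polynomials has a $\Lambda^{-2}$-net with at most $(3\Lambda^2)^{d_0}$ points. Under (R1), moving $Q$ to the net changes each average by at most $1/\Lambda$. Choose $M$ so that $(3\Lambda^2)^{d_0}\Lambda^{-(M-1)/(2p)}\le N^{-2}$ for large $N$, and take a union bound over segments. □

Call a pair $(a,b)$ *near* if $|u_{t_b}-u_{t_a}|\le\Lambda\ell$, and *tight* if $|u_{t_b}-u_{t_a}|\le\ell$. For $e=(a,b)$ and $e'=(a',b')$ in $\mathcal P_R$, put

$$D=\min\{R,\max(|a-a'|,|b-b'|)\}.$$

For every $s\ge1$,

$$\mathbb P\big(|u_{t_b}-u_{t_a}|\le s\ell,\ |u_{t_{b'}}-u_{t_{a'}}|\le s\ell\big)\le Cs^{2q}R^{-q/2}(1+D)^{-q/2}. \tag{4}$$

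To see this, note that each event alone has probability at most $Cs^qR^{-q/2}$. If $D\ge1$, one of the intervals $[t_a,t_b]$ and $[t_{a'},t_{b'}]$ contains a subinterval of length at least $D\delta$ outside the other. Its independent increment supplies a factor $Cs^qD^{-q/2}$. The argument also applies if the variance of $u$ is increased on deterministic time intervals.

**Lemma B.2 (Returns).** *With high probability, for every $R\in\mathcal R$ the number of near pairs in $\mathcal P_R$ is $\lesssim\mu_R$, and $\kappa\ge\kappa_0$ implies*

$$\sum_{(a,b)\in\mathcal P_R\text{ tight}}G'(t_a)^\top\Pi_aG'(t_a)\succeq c\,\kappa_0\,\mu_RI .$$

*Proof.* There are $O(R/\delta)$ pairs, so the expected number of near pairs is at most $C\Lambda^q\mu_R$. Markov's inequality and $|\mathcal R|\le C\log N$ give the first claim.

Split $[t_0,1]$ into $K=\lceil\log N\rceil$ equal intervals. Since $\Delta\le N^{-\gamma}$, the number of tight pairs inside one interval has mean at least $c\mu_R/K$. Pairs with disjoint time spans are independent. The others have $\max(|a-a'|,|b-b'|)\le4R$, so (4) bounds the variance by $C\mu_R\Gamma'_R$, where $\Gamma'_R=\sum_{r\le R}r^{1-q/2}$.

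The ratio $\Gamma'_R/\mu_R$ is at most $CR\delta\log N$ for $q\le4$, and at most $C\delta R^{q/2-1}$ for $q\ge5$. By the definition of $\mathcal R$,

$$\Gamma_R/\mu_R\le\Gamma'_R/\mu_R\le CN^{-\gamma}\log N. \tag{5}$$

Chebyshev's inequality shows that, with high probability, every interval holds at least $c\mu_R/K$ tight pairs for every $R$.

The projector $\Pi$ is Hölder continuous uniformly in $h$. The largest oscillation of $G'(t)^\top\Pi(u_t)G'(t)$ over one interval thus tends to zero in probability. Comparing the sum with the integral in Definition 2.4 finishes the proof. □

### B.3 The Balanced Residual

Write $\eta=\theta-\theta'$, and show the dependence on the candidate by the argument $\eta$. Put $\zeta=\Delta|\eta|/\ell$. Call $\eta$ *admissible at $R$* if $\zeta\le N^{-\gamma}$.

**Lemma B.3 (Accuracy and sensitivity).** *With high probability, the following hold for all $R\in\mathcal R$, all pairs in $\mathcal P_R$ and all admissible $\eta$.*

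1. *Tight pairs have $\phi_{ab}(\eta)=1$, and pairs that are not near have $\phi_{ab}(\eta)=0$. Also $|\phi_{ab}(\eta)-\phi_{ab}(0)|\le C\zeta$.*
2. *Near pairs, taken in either order, satisfy $|X_{ab}(0)|\lesssim\ell^\beta$ and*
$$\big|X_{ab}(\eta)-X_{ab}(0)-(t_b-t_a)\Pi_aG'(t_a)\eta\big|\lesssim N^{-\gamma}\Delta|\eta| .$$

*Proof.* Work on the event of Lemma B.1. With high probability every block average of the noise is at most $\Lambda\ell^\beta$. Then

$$\langle x\rangle_b-\langle x\rangle_a=h(u_{t_b})-h(u_{t_a})+O(\ell\log N),$$

and the left side is $C\Delta$-Lipschitz in $\eta$. Since $h$ is bi-Lipschitz, part 1 follows. We prove part 2 in four steps.

**Step 1: removing the noise from the moments.** The estimator is invariant under translation of the readings. On segments $a$ and $b$ we may therefore write $x_t=s_t+\nu_t$ with

$$s_t=h(u_t)-h(u_{t_a})+(G(t)-G(t_a))\eta .$$

Define symmetric tensor polynomials $H_r$, the Appell polynomials of the noise, by

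$$e^{v\cdot x}\big/\,\mathbb Ee^{v\cdot\nu}=\sum_{r\ge0}v^{\otimes r}\cdot H_r(x)/r! .$$

Their coefficients are bounded for $r\le p$, and $\mathbb EH_r(s+\nu)=s^{\otimes r}$. Also $H_0=1$ and $H_1(x)=x$.

Restricting $v$ to the range of an orthogonal projector $T$ shows that $T^{\otimes r}H_r(x)$ is a polynomial in $Tx$ with leading term $(Tx)^{\otimes r}$. Its entries, for $r\le p$, thus span the polynomials of degree at most $p$ in $Tx$.

Let $I$ denote a block of $a$ or the whole segment $b$, and put $m_I^r=\ell^{-r}\langle H_r(x)\rangle_I$. Then (2) is equivalent to

$$\hat T_a^{\otimes r}\Big(\sum_jw_jm^r_{aj}-m^r_b\Big)=0,\qquad r=0,\dots,p. \tag{6}$$

The difference $\langle H_r(x)-s^{\otimes r}\rangle_I$ is a polynomial in $\Delta\eta$. Given $u$, each of its coefficients is an average of at least $k$ independent centred variables. On near pairs these variables have bounded moments of every order. The Marcinkiewicz–Zygmund inequality, with a high moment, allows a union bound over all pairs. So with high probability

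$$\text{all coefficients of }\langle H_r(x)-s^{\otimes r}\rangle_I\text{ are at most }\Lambda\ell^\beta. \tag{7}$$

Let $J=Dh(u_{t_a})$, whose singular values lie in $[1/L,C]$. Taylor's theorem and (3) give $|s_t/\ell-JY_t|\lesssim N^{-\gamma}$. With (7), this yields

$$|m_I^r(\eta)|\lesssim1,\qquad|m_I^r(\eta)-m_I^r(0)|\lesssim\zeta,\qquad|m_I^r(\eta)-\langle(JY)^{\otimes r}\rangle_I|\lesssim N^{-\gamma}. \tag{8}$$

**Step 2: stability of the projector and the weights.** Let $T=I_n-\Pi_a$. Apply (R2) to $Q(y)=v\cdot(y-\langle Y\rangle_a)$. It shows that the matrix with columns $J(\langle Y\rangle_{aj}-\langle Y\rangle_a)$ has the same range as $T$, and its $q$-th singular value is at least $c/\Lambda$. By (8) and the projector bound,

$$\|\hat T_a(\eta)-T\|\lesssim N^{-\gamma},\qquad\|\hat T_a(\eta)-\hat T_a(0)\|\lesssim\zeta. \tag{9}$$

The columns and the right side of the system (6) are tuples of symmetric tensors over the range of $\hat T_a$. This space has dimension $d_0$. By (8) and (9), the matrix of the system differs by $\lesssim N^{-\gamma}$ from the matrix with columns $(\langle(JY)^{\otimes r}\rangle_{aj})_{r\le p}$. By (R2), the latter has $d_0$-th singular value at least $c/\Lambda$.

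Hence the system has rank exactly $d_0$, is solvable, and has a pseudoinverse of norm $\lesssim1$. The pseudoinverse bound gives

$$|w(\eta)|\lesssim1,\qquad|w(\eta)-w(0)|\lesssim\zeta. \tag{10}$$

The equations with $r=0,1$ say that $\sum_jw_j=1$ and $\hat T_aX_{ab}=0$.

**Step 3: accuracy at $\eta=0$.** Let $h_p$ be the degree-$p$ Taylor polynomial of $v\mapsto h(u_{t_a}+v)-h(u_{t_a})$. By (9), $\hat T_aJ$ maps $\mathbb R^q$ onto the range of $\hat T_a$ with inverse of norm at most $2L$. So $\hat T_ah_p$ has a formal power-series inverse.

Let $P$ be the degree-$p$ truncation of $h_p$ composed with that inverse. Its coefficients are bounded, and $P(\hat T_ah_p(v))=h_p(v)+O(|v|^{p+1})$. Since $p+1\ge\beta$,

$$|s_t-P(\hat T_as_t)|\lesssim\ell^\beta\quad\text{on both segments.}$$

Write $\mathcal D[f]=\langle f\rangle_b-\sum_jw_j\langle f\rangle_{aj}$. By (6), (7) and (10), $|\mathcal D[(\hat T_as)^{\otimes r}]|\lesssim\ell^\beta$ for every $r\le p$. The same bound follows for $\mathcal D[P(\hat T_as)]$, then for $\mathcal D[s]$, and then for $X_{ab}(0)=\mathcal D[s]+\mathcal D[\nu]$.

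**Step 4: sensitivity.** Put $Z=X_{ab}(\eta)-X_{ab}(0)$, and let $\mathcal D_\eta$ use the weights $w(\eta)$. Then

$$Z=\mathcal D_\eta[G]\,\eta-\ell\sum_j\big(w_j(\eta)-w_j(0)\big)\,m^1_{aj}(0).$$

Because the weights sum to one,

$$\|\mathcal D_\eta[G]-(t_b-t_a)G'(t_a)\|\lesssim\delta+\Delta^2\le2N^{-\gamma}\Delta .$$

By (8) and $\Pi_aJ=0$, we have $|\Pi_am^1_{aj}(0)|\lesssim N^{-\gamma}$. Using (10) and $\ell\zeta=\Delta|\eta|$, we obtain

$$|Z|\lesssim\Delta|\eta|,\qquad|\Pi_aZ-(t_b-t_a)\Pi_aG'(t_a)\eta|\lesssim N^{-\gamma}\Delta|\eta| .$$

Finally, $\hat T_a(\eta)Z=(\hat T_a(0)-\hat T_a(\eta))X_{ab}(0)$ has norm $\lesssim\zeta\ell^\beta\le N^{-\gamma}\Delta|\eta|$. By (9), $|TZ|$ obeys the same bound. Adding $TZ$ and $\Pi_aZ$ proves the claim. □

### B.4 Cancellation by Time Reversal

**Lemma B.4 (The truth is accepted).** *With high probability, $|S_R(\theta)|\le\tau_R/2$ for every $R\in\mathcal R$.*

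*Proof.* Let $\omega_a$ consist of the noise on segment $a$ and the path $u$ from its first to its last sample, with time restarted at zero. At $\eta=0$, the vector $\phi_{ab}(X_{ab}-X_{ba})$ is one fixed function of $(\omega_a,\omega_b)$.

Truncate this function to zero unless two conditions hold: the two paths together have diameter at most $2\Lambda\ell$, and its norm is at most twice the bound on $|X_{ab}(0)|$ in Lemma B.3. Call the result $F_e$, where $e=(a,b)$. Then $|F_e|\lesssim\ell^\beta$ always. With high probability, the truncation changes no term of any $S_R(\theta)$.

Let $\sigma_e$ exchange $\omega_a$ and $\omega_b$ and reverse time in each. Reversing a segment only permutes its blocks and the samples within them, which leaves the balanced residuals unchanged. Exchanging the segments swaps $X_{ab}$ and $X_{ba}$. Hence $F_e\circ\sigma_e=-F_e$.

For $e,e'\in\mathcal P_R$, let $\rho$ be the distance between the sets $\{a,b\}$ and $\{a',b'\}$. We claim that

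$$\|\mathbb E[F_eF_{e'}^\top]\|\lesssim\ell^{2\beta}(1+\rho)^{-1}R^{-q/2}(1+D)^{-q/2}. \tag{11}$$

For $\rho<16\Lambda^2$ this follows from (4). Suppose $\rho\ge16\Lambda^2$, so the four segments are distinct.

Let $\mathbb Q$ be the σ-finite law of a segment whose starting point is distributed by Lebesgue measure. It is invariant under time reversal, because the heat kernel $p_s$ is symmetric and the noise is i.i.d. The four segments have a density $\mathcal K$ with respect to $\mathbb Q^{\otimes4}$. This density is a product of four heat kernels, each joining the start of a segment to the end of the preceding one, or to $u_0$. Antisymmetry gives

$$4\,\mathbb E[F_eF_{e'}^\top]=\int F_eF_{e'}^\top\,\big(\mathcal K-\mathcal K\circ\sigma_e-\mathcal K\circ\sigma_{e'}+\mathcal K\circ\sigma_e\sigma_{e'}\big)\,d\mathbb Q^{\otimes4}.$$

A kernel joining the two segments of the same pair is invariant under both maps, since its argument at most changes sign. Every other kernel spans a time $s\ge\rho\delta$, or $s\ge t_0\ge t_0\rho\delta$ for the initial one. Where the integrand is nonzero, each map moves endpoints by at most $2\Lambda\ell$. Together they move the argument of such a kernel by at most $4\Lambda\ell\le\sqrt s$.

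For $j\le2$ and $|y'|\le\sqrt s$, the Gaussian kernel satisfies $|\nabla^jp_s(y+y')|\le Cs^{-j/2}p_{4s}(y)$. Applying the mean value theorem twice bounds the mixed difference by $C\Lambda^2\rho^{-1}\mathcal K^*$, where $\mathcal K^*$ is $\mathcal K$ with every $p_s$ replaced by $p_{4s}$. This is the probability density obtained by quadrupling the variance of $u$ outside the four segments. Bound (4) applies to it and proves (11).

Now fix $e$ and sum (11) over $e'$. We have

$$(1+\rho)^{-1}\le\sum_{v\in\{a,b\}}\ \sum_{v'\in\{a',b'\}}(1+|v-v'|)^{-1}.$$

With $v'$ fixed, the other endpoint of $e'$ takes at most $R$ values, over which $(1+D)^{-q/2}$ sums to at most $C\Gamma_R$. Summing over $v'$ contributes $C\log N$. There are $O(R/\delta)$ choices of $e$, so

$$\mathbb E\Big|\sum_eG'(t_a)^\top F_e\Big|^2\lesssim\ell^{2\beta}\mu_R\Gamma_R=N^{-2\gamma}\tau_R^2 .$$

Markov's inequality and a union bound over $\mathcal R$ finish the proof. □

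### B.5 Completion of the Proof

Work on the events of Lemmas B.2 to B.4, with $\kappa\ge\kappa_0$. On near pairs, $\|\Pi_bG'(t_b)-\Pi_aG'(t_a)\|\lesssim N^{-\gamma}$. For $\eta$ admissible at $R$, Lemma B.3 and the count of near pairs therefore give

$$\Big|S_R(\theta')-S_R(\theta)-2\sum_{\mathcal P_R}\phi_{ab}(\eta)(t_b-t_a)\,G'(t_a)^\top\Pi_aG'(t_a)\,\eta\Big|\lesssim N^{-\gamma}\mu_R\Delta|\eta| .$$

Every matrix in the sum is positive semidefinite, and tight pairs have weight one. Lemma B.2 yields, for large $N$,

$$c\,\kappa_0\,\mu_R\Delta|\eta|\le|S_R(\theta')-S_R(\theta)|\lesssim\mu_R\Delta|\eta| . \tag{12}$$

Define

$$\mathcal E_R=\frac{\ell^\beta}{R\delta}\sqrt{\Gamma_R/\mu_R},$$

so that $\tau_R=N^\gamma\mu_R\Delta\,\mathcal E_R$. Since $\Gamma_R\ge R^{1-q/2}$ and $\Delta\le1$, we have $\mathcal E_R\ge\ell^{\beta+1}\ge N^{-1/2}$. By (5), $\mathcal E_R\le\ell^\beta/\Delta$.

**Some candidate is accepted.** The grid point nearest $\theta$ has $|\eta|\le\sqrt d/N$, so it is admissible at every $R$. Lemma B.4 and the upper bound in (12) show that it is accepted.

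**Every accepted candidate is accurate.** Any candidate has $|\eta|\le3L$, so by (3) it is admissible at the smallest $R$. If it is accepted and admissible at $R$, then Lemma B.4 and the lower bound in (12) give

$$|\eta|\le C\kappa_0^{-1}N^\gamma\mathcal E_R .$$

At $2R$ we then have $\zeta\le C\kappa_0^{-1}N^\gamma\ell^{\beta-1}\le N^{-\gamma}$, so the candidate is admissible there too. By induction, the bound holds for every $R\in\mathcal R$.

**The best gap.** For $q\le2$, we have $\mathcal E_R\le C\ell^{\beta+1}\sqrt{\log N}/(R\delta)$. For $q\ge3$, we have $\mathcal E_R\le C\ell^{\beta-1}R^{(q-6)/4}$. Take

- $R\asymp N^{-\gamma}\ell^{-2}$ for $q\le4$,
- $R\asymp N^{-\gamma}\ell^{-4/3}$ for $q=5$,
- $R\asymp N^\gamma$ for $q\ge6$.

In each case $\mathcal E_R\le CN^{q\gamma}\sqrt{\log N}\,\ell^{\beta-\beta_q}$. Hence $|\hat\theta-\theta|\le N^{-\alpha+(q+2)\gamma}\le N^{-\alpha+\epsilon}$ for large $N$. □

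## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

For $q=1$, take $h=h_0$. The Gaussian shift gives total variation at most $C\sqrt N|\theta|$, which suffices. Let $q\ge2$. We bound the total variation given $u$ and show that it tends to zero in probability. As in Appendix B.1, we may take $u$ Brownian.

**The prior.** Let $\ell_j=2^{-j}$ for $0\le j\le j_*$, where $\ell_{j_*}\asymp\ell$. Take a smooth $\psi\ge0$ supported in $[-1,1]^q$ whose integer translates sum to one. Put $\psi_{jv}(y)=\psi(y/\ell_j-v)$ for $v\in\mathbb Z^q$. Its *cube* is $\ell_j(v+[-1,1]^q)$.

The *atoms* of level $0$ are the $\psi_{0v}$. The atoms of level $j\ge1$ are the products $\psi_{jv}\psi_{j-1,v'}$. Set

$$h=h_0+j_*^{-2}\sum_{j=0}^{j_*}\ell_j^\beta\sum_{\Psi\text{ of level }j}\chi_\Psi\Psi ,$$

where the entries of the vectors $\chi_\Psi\in\mathbb R^n$ are independent with density $\cos^2(\pi y/2)$ on $[-1,1]$.

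The atoms of one level have bounded overlap and $r$-th derivatives of order $\ell_j^{-r}$. Each level therefore has $\beta$-Hölder norm at most $Cj_*^{-2}$. Summing over levels proves property 1.

**Writing the fault as a function of the condition.** The function $g(t)=G(t)\theta$ is $C|\theta|$-Lipschitz and $g(0)=0$. For a visited cube, let $t_{jv}$ be its first visit time, and let $\Delta_{jv}$ be the time between its first and last visits. Put $f_j=\sum_vg(t_{jv})\psi_{jv}$, summing over visited cubes. On the path,

$$f_j-f_{j-1}=\sum_{v,v'}\big(g(t_{jv})-g(t_{j-1,v'})\big)\psi_{jv}\psi_{j-1,v'} .$$

Keep only the atoms that are nonzero somewhere on the path. The two cubes of such an atom are visited at a common time, so its coefficient is at most $C|\theta|(\Delta_{jv}+\Delta_{j-1,v'})$.

Split $[0,1]$ into intervals of length $\ell_j^2$, indexed by $i$. Let $Z_{ii'}$ count the level-$j$ cubes visited during both intervals $i$ and $i'$, and put

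$$V_j^2=\sum_{i,i'}Z_{ii'}\,(1+|i-i'|)^2\ell_j^4,\qquad V_{-1}=0 .$$

Then $\sum_v\Delta_{jv}^2\le V_j^2$, and $V_0^2$ counts the visited cubes of level $0$. Each cube meets boundedly many cubes of adjacent levels. So on the path, $f_{j_*}$ is a finite combination of atoms whose level-$j$ coefficients have Euclidean norm at most $C|\theta|(V_j+V_{j-1})$.

For $t$ in interval $i$ of level $j_*$, the value $f_{j_*}(u_t)$ is an average of $g$ over first visits to cubes containing $u_t$. Hence $|g(t)-f_{j_*}(u_t)|^2$ is at most $C|\theta|^2$ times the $i$-th row of the sum defining $V_{j_*}^2$. Each interval holds $O(\ell^{-2\beta})$ samples, so

$$\sum_t|g(t)-f_{j_*}(u_t)|^2\le C|\theta|^2\ell^{-2\beta}V_{j_*}^2 .$$

**The cost of hiding the fault.** Given $u$, the readings under $\theta$ arise from those under $0$ by shifting the $\chi_\Psi$ to absorb $f_{j_*}$ and shifting the noise to absorb the remainder.

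Both the prior density and the noise density have a square root with square-integrable gradient. A shift by $y$ therefore costs squared Hellinger distance at most $C|y|^2$. Squared Hellinger distance is subadditive over products, and Hellinger distance controls total variation. Thus

$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_0\mid u)\le C|\theta|\,j_*^2\sum_{j\le j_*}\ell_j^{-\beta}V_j . \tag{13}$$

**Bounding $V_j$.** Let $\Omega_i$ be one plus the diameter of the path on interval $i$, in units of $\ell_j$. It has bounded moments of every order, and $Z_{ii'}\le C\Omega_i^q$. Moreover $Z_{ii'}=0$ unless the increment across the gap between the two intervals is at most $C\ell_j(\Omega_i+\Omega_{i'})$. That increment is independent of $\Omega_i$ and $\Omega_{i'}$. Hence

$$\mathbb EZ_{ii'}\le C(1+|i-i'|)^{-q/2}.$$

Group the pairs by the power of two $R\le\ell_j^{-2}$ with $R\le1+|i-i'|<2R$. The total count $Z$ of a group has mean at most $C\ell_j^{-2}R^{1-q/2}$. Since $Z$ is a nonnegative integer, $\mathbb E\sqrt Z\le\min(\sqrt{\mathbb EZ},\mathbb EZ)$. Therefore

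$$\mathbb EV_j\le C\sum_R\min\big(\ell_jR^{(6-q)/4},\ R^{2-q/2}\big)\le C(j+1)\,\ell_j^{\beta_q}.$$

In the last step, use the first entry of the minimum for $q\ne5$. For $q=5$, the minimum is at most $(\ell_jR^{1/4})^{2/3}(R^{-1/2})^{1/3}=\ell_j^{2/3}$.

Since $\beta>\beta_q$, the right side of (13) has mean at most $C|\theta|N^\alpha\log^4N$. This proves property 2. □

### C.2 Proof of Proposition 4.2

For part 1, we may take $u$ Brownian. Fix $n$ increasing times in $(t_0,1)$ and intersect the tangent spaces at these times successively.

If the current intersection is nonzero, choose a unit vector $v$ in it, measurably in the past. The set $\{y:\Pi(y)v=0\}$ is the zero set of a nonzero analytic function, so it is Lebesgue null. Given the past, the next condition has a density. The dimension of the intersection therefore drops almost surely. After $n$ steps the intersection is zero, and continuity of $t\mapsto\Pi(u_t)$ gives $\kappa>0$.

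For part 2, the readings under $\theta=v$ are the healthy readings along the path $u_t+(t-t_0)_+v'$. By the Cameron–Martin theorem, the law of this path is equivalent to that of $u$. The total variation between the readings is thus bounded away from one, uniformly in $N$. □

### C.3 Proof of Proposition 4.3

Let $h_0(u)=(u,\sum_i\sin u_i,0,\dots,0)$, which is covered by Proposition 4.2(1). Let $v$ be the $(q+1)$-th coordinate vector. Choose smooth $2\pi$-periodic functions $A$ and $\varrho\ge0$ such that $A(y)=y$ on $[0,2]$, and $\varrho$ has mean one and support in $[0,1]$ modulo $2\pi$.

Put $\omega=2\log N$, $b=(\log N)^{-\beta}$ and

$$h(u)=h_0(u)+b\,A(\omega u_1)\,v .$$

Since $b\omega^\beta$ is constant, $h$ satisfies Assumption 2.2 for a fixed large $L$. It converges to $h_0$ in $C^1$.

Write $g=(t-t_0)_+\in[0,1]$, and let $\varphi$ and $\varphi_\sigma$ be the densities of $\mathcal N(0,I_q)$ and of the noise. In the faulty model, $\theta=bv$ and $u_t$ has density proportional to $\varphi(u)\varrho(\omega u_1)$. In the healthy model, $\theta=0$ and the density is proportional to $\varphi(u)\varrho(\omega u_1-g)$. Define

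$$f(u,y;x)=\varphi(u)\,\varrho(y)\,\varphi_\sigma\big(x-h_0(u)-b(A(y)+g)v\big).$$

On the support of $\varrho$ we have $A(y+g)=A(y)+g$. The unnormalized densities of $x_t$ in the two models are therefore $\int f(u,\omega u_1;x)\,du$ and $\int f(u,\omega u_1-g;x)\,du$.

Expand $f$ in a Fourier series in $y$. The zero mode contributes the same probability density to both models. For a mode $l\ne0$, shift the contour of $u_1$ by $\mathrm i\operatorname{sign}(l)$. This produces a factor $e^{-|l|\omega}$. The imaginary part of $h_0$ is bounded on the strip, so the remaining integrand has bounded $L^1$ norm in $(u,x)$.

Both unnormalized densities are thus within $Ce^{-\omega}=CN^{-2}$ in $L^1$ of the same probability density. In particular the normalizing constants tend to one, so the densities of $u_t$ are uniformly bounded. Summing over the $N$ independent samples gives total variation at most $C/N$. □

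## D Scope and Applicability

The results determine exponents, up to factors $N^\epsilon$, as sampling becomes dense on a fixed horizon. The estimator needs $q$, $\beta$, the profile family and a bound on the fault. The proof takes $M$ large, and the grid search is polynomial in $N$ only for fixed $d$. We report no experiments and make no claim about accuracy at benchmark sample sizes.

The theory does not cover differentiable condition paths, autocorrelated noise, faults whose effect varies with the condition, or profiles outside a known finite-dimensional family. Corollary 3.2 takes the map from sensors to components as given.
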